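# Non-parametric classification via thresholded expand-and-sparsify representation: exact rates on rough and noisy manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

A thresholded *expand-and-sparsify* (EaS) representation compares $m$ data-independent projections of a point of $\mathcal S^{d-1}$ with $m$ thresholds, so that at most $k$ units are active on average. Sinha [2024] showed that it supports minimax-optimal classification on $d_0$-dimensional manifolds of positive reach, at a width $m$ whose exponent does not involve $d$. We determine how far this extends. Consider near-uniform distributions on $C^{1,\alpha}$ manifolds, or on equally flat sets, with a $\beta$-Hölder conditional probability, $\beta\le1$. For fixed $d\ge d_0+2$ and $k\ge C\log m$, the best worst-case excess risk, over all data-independent directions, all thresholds and all classifiers that read only the binary code, is of order

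$$n^{-\frac{\beta}{2\beta+d_0}}+\left(\frac1k\Big(\frac km\Big)^{1/\kappa}\right)^{\beta},\qquad \kappa=d_0+(1-\alpha)(d-1-d_0).$$

Thus the ambient dimension returns to the exponent for every $\alpha<1$. We also obtain the exact rate under bounded noise no larger than the bandwidth $n^{-1/(2\beta+d_0)}$. For subpolynomial $k$, noise on a smooth manifold starts to raise the width exponent at the *square* of the bandwidth. Finally, we show that Sinha's empirical $k$-thresholding classifier is not universally consistent for any deterministic sequence of parameters.

## 1 Introduction

A non-parametric classifier predicts by averaging labels over a neighborhood of the test point. If balls of radius $r$ have mass of order $r^{d_0}$ and the conditional probability is $\beta$-Hölder, the best neighborhood radius for a sample of size $n$ is $b_n=n^{-1/(2\beta+d_0)}$, and the excess risk is of order $b_n^\beta$. Nearest neighbor rules attain this rate without any smoothness of the support. Perturbations of the inputs smaller than $b_n$ do not affect it.

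In an EaS representation, a model of sensory coding in the fly and other animals, the neighborhoods are the response regions of $m$ units with random directions $\theta_j$. Under *$k$-thresholding*, unit $j$ responds to the fraction $k/m$ of the inputs with the largest scores $\theta_j\cdot x$. Dasgupta and Tosh [2020] and Sinha [2024] showed that this scheme adapts to manifolds of positive reach: about $b_n^{-d_0}$ units suffice, although their directions ignore the data. In those results $d$ enters only through constants, and Sinha proposes data-dependent directions as a way to reduce them.

We show that, once the manifold is slightly rough or noisy, data-independent directions cost a power of $n$. Suppose that at scale $r$ the support deviates from a plane by $\omega(r)$. For a direction at distance $\Delta$ from the support, this deviation changes scores by about $\Delta\,\omega(r)$. Moving a distance $r$ along the support changes them by about $r^2$. If $\Delta\gg r^2/\omega(r)$, a selective unit therefore responds to the points that protrude toward it and misses the ordinary ones. Only directions within $r^2/\omega(r)$ of the data are useful, and these are rare unless $\omega(r)=O(r^2)$.

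Our contributions are the following. The first two concern near-uniform marginals, fixed $d$, and noise at most $b_n$.

- We prove a lower bound for every threshold code with data-independent directions and every classifier that reads only this code (Theorem 3.4).
- We match it up to constants when $k\ge C\log m$, by an algorithm that knows the parameters of the class (Theorem 4.4). For subpolynomial $k$, this gives the exact exponent of the width needed for minimax classification (Corollary 4.5).
- We show that empirical $k$-thresholding can map almost every input to the zero vector. This happens on a fixed $C^{1,\alpha}$ curve below a sharp polynomial threshold on $k$, and on a great sphere with vanishing noise. No deterministic tuning makes the classifier universally consistent (Theorems 5.1–5.3).

Section 2 reviews earlier work. Sections 3 and 4 give the lower and upper bounds, Section 5 treats empirical $k$-thresholding, and Section 6 lists limitations. Full proofs are in the appendices.

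## 2 Related work

Adaptation to intrinsic dimension without smoothness of the support is known for nearest neighbor regression [Kpotufe, 2011] and random projection trees [Kpotufe and Dasgupta, 2012]. Both use the data to place their neighborhoods.

Dasgupta and Tosh [2020] introduced $k$-thresholding and proved that it adapts to manifolds of positive reach (their Theorem 8). They also showed that winner-take-all sparsification with $k=1$ does not adapt (Theorem 4), and that directions sampled on the manifold do (Theorem 9). Sinha [2024] proved universal consistency of a winner-take-all classifier, and a minimax rate for empirical $k$-thresholding under positive reach. Sinha and Tosh [2026] obtain rates for density and mode estimation in the ambient dimension and ask for adaptive schemes. Asghari et al. [2026] compare random, sampled and learned directions experimentally. We know of no earlier result showing that thresholding fails to adapt.

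We borrow two ideas from Dasgupta and Tosh: counting the directions in a tube around the data, and discarding the directions outside a tube. For winner-take-all, distant units never fire. Under thresholding every unit can be made to fire, so a new argument is needed to show that distant units are of little use. This is Lemma 3.3.

Without a sparsity constraint, a threshold code is a hyperplane tessellation, and its best resolution is of order $1/m$ [Goyal et al., 1998, Jacques et al., 2013]. Our formula reduces to this at $k=m$. From that literature we take the counting of hyperplane crossings, decoding by consistency with the observed bits, and randomly dithered thresholds [Dirksen and Mendelson, 2021]. Our flatness assumption is of the type introduced by Reifenberg [1960].

## 3 Lower bound for threshold rules

Fix integers $1\le d_0\le d-2$, and write $d_1=d-1-d_0$ for the codimension. Fix also $0<\beta\le1$, $L>0$ and $\Lambda\ge1$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on these quantities and may change from line to line. We write $B(x,r)$ for a closed Euclidean ball and $P_T$ for orthogonal projection onto $T$. The uniform distributions on $\mathcal S^{d-1}$ and $\mathcal S^{d_0}$ are $\nu$ and $\lambda$.

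A distribution on $\mathcal S^{d-1}\times\{0,1\}$ is specified by its marginal $\mu$, with support $S$, and by $\eta(x)=\Pr(y=1\mid x)$. Its Bayes risk is $L^*$. The learner receives two independent samples, $D_n'=\{(x_i',y_i')\}_{i=1}^n$ and $D_n=\{(x_i,y_i)\}_{i=1}^n$.

### 3.1 Flatness assumption

For a smoothness $\alpha\in[0,1]$ and a noise level $\sigma\in[0,1]$, let $\omega(r)=\max\{r^{1+\alpha},\sigma\}$.

**Definition 3.1.** The class $\mathcal P(\alpha,\sigma)$ consists of the distributions for which $|\eta(x)-\eta(\tilde x)|\le L\|x-\tilde x\|^\beta$ on $S$ and every $x\in S$ satisfies the following.

**(A1)** $\Lambda^{-1}r^{d_0}\le\mu(B(x,r))\le\Lambda r^{d_0}$ for $\sigma\le r\le1$.

**(A2)** There is a $d_0$-dimensional subspace $T_x\perp x$ such that
$$\operatorname{dist}(\tilde x-x,T_x)\le\Lambda\,\omega(\|\tilde x-x\|)\quad\text{for all }\tilde x\in S,$$
$$\operatorname{dist}(x+a,S)\le\Lambda\,\omega(\|a\|)\quad\text{for all }a\in T_x\text{ with }\|a\|\le1.$$

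By Taylor's formula, a density bounded above and below on a compact $C^{1,\alpha}$ submanifold without boundary satisfies (A1) and (A2) with $\sigma=0$ and a suitable $\Lambda$. Positive reach corresponds to $\alpha=1$. Displacing each input within the sphere by at most $\sigma/4$ gives a distribution satisfying them at noise level $\sigma$, after enlarging $\Lambda$. For $\alpha=0$, condition (A2) is vacuous.

Define
$$w(r)=\frac{r^2}{\omega(r)},\qquad V(r)=r^{d_0}w(r)^{d_1}.$$
For positive $r\in[\sigma,1]$ we have $r\le w(r)\le1$. Informally, $V(r)$ is the fraction of directions that can isolate the $r$-neighborhood of a given point. The function $V$ is increasing, and the solution of $V(\epsilon)=k/m$ is
$$\epsilon=\max\left\{\Big(\frac km\Big)^{1/\kappa},\ \Big(\frac{\sigma^{d_1}k}{m}\Big)^{1/(d_0+2d_1)}\right\},\qquad\kappa=d_0+(1-\alpha)d_1.\tag{1}$$

**Definition 3.2.** An *$(m,k)$ threshold rule* draws unit vectors $\theta_1,\dots,\theta_m$ from any joint law, independently of the data. It then chooses thresholds $\tau_j\in\mathbb R\cup\{\infty\}$ and a decoder $g:\{0,1\}^m\to\{0,1\}$, using the directions, the data and further randomness in any way. It predicts $g(h(x))$, where
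$$h(x)[j]=\mathbb I[x\in C_j],\qquad C_j=\{x\in\mathcal S^{d-1}:\theta_j\cdot x\ge\tau_j\}.$$
Its mean activity must satisfy $\mathbb E\sum_j\mu(C_j)\le k$ for every distribution in the class.

The minimax excess risk over such rules is
$$\mathcal R(n,m,k)=\inf_{\text{rules}}\ \sup_{\mathcal P(\alpha,\sigma)}\big[\Pr(g(h(x))\ne y)-L^*\big].$$

### 3.2 Bounding the boundary of a response region

Write $\mathbb R^d=\mathbb R^{d_0+1}\times\mathbb R^{d_1}$ and $\Phi(u,z)=(\sqrt{1-\|z\|^2}\,u,\ z)$. For $f:\mathcal S^{d_0}\to\mathbb R^{d_1}$ with $\|f\|\le1/2$, let $\mu_f$ be the law of $\Phi(u,f(u))$ when $u\sim\lambda$.

A unit distinguishes nearby inputs only at the boundary of its response region, while it uses up activity in proportion to the mass of that region. The next lemma compares the two.

**Lemma 3.3.** *There is $\Lambda_0=\Lambda_0(d)$ such that, for every positive $\epsilon\in[\sigma,1]$, some smooth $f$ has the following properties.*

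*(i) $\mu_f$ satisfies (A1) and (A2) with $\Lambda=\Lambda_0$.*

*(ii) $f$ vanishes on a set $\Omega$ with $\lambda(\Omega)\ge15/16$.*

*(iii) Let $\theta=(\theta',v)$ be a unit vector, $\tau$ a threshold, and $K=\{u\in\mathcal S^{d_0}:\theta'\cdot u\ge\tau\}$. If a rotation $R$ of $\mathcal S^{d_0}$ moves each point by geodesic distance at most $\delta$, then*
$$\lambda(K\,\triangle\,R^{-1}K)\le C\,\frac\delta\epsilon\Big(\mu_f\{x:\theta\cdot x\ge\tau\}+\epsilon^{d_0}\,\mathbb I\big[\|v\|\le Cw(\epsilon)\big]\Big).$$

***Sketch of proof:*** In every patch of size $\epsilon$ on a great sphere, place bumps of height of order $\omega(\epsilon)$ pointing in all $2d_1$ signed normal directions. A halfspace with a large normal component $v$ must contain the top of a bump before it reaches the flat part $\Omega$. Even a tiny cap of $\Omega$ then costs mass $c\epsilon^{d_0}$.

### 3.3 Lower bound on the convergence rate

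Summing (iii) over the units shows that the code cannot resolve distances much below $\epsilon/k$.

**Theorem 3.4.** *Let $\Lambda\ge\Lambda_0$. For all $n\ge1$, $\alpha\in[0,1]$, $0\le\sigma\le b_n$ and $1\le k\le m$, with $\epsilon$ as in (1),*
$$\mathcal R(n,m,k)\ge c\left(b_n^\beta+(\epsilon/k)^\beta\right).$$
*If $\epsilon\ge\sigma$, the bound $c(\epsilon/k)^\beta$ holds even when the thresholds and the decoder are chosen with full knowledge of the distribution.*

*Remark 3.5.* For $\sigma=0$, the hard distributions live on smooth graphs over a great sphere with uniformly bounded $C^{1,\alpha}$ norm. The lower bound therefore does not depend on the extra generality of Definition 3.1.

## 4 The gated thresholding algorithm

If $24\Lambda b_n>1$, the risk bounds below hold trivially, using the code with no active units. Otherwise set
$$r=\max\{\epsilon,\ 24\Lambda b_n\},\qquad W=\frac{w(r)}{4\Lambda},\qquad m'=\left\lfloor\frac{c_*k}{V(r)}\right\rfloor,$$
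where $c_*\le1$ is a small constant. Since $r\ge\epsilon$, we have $m'\le m$.

---

**Algorithm G** (gated thresholding)

*Encoding.*

1. Draw $\theta_1,\dots,\theta_m$ i.i.d. from $\nu$, and $U_1,\dots,U_m$ i.i.d. uniform on $[-4r^2,4r^2]$.
2. Keep unit $j$ if $j\le m'$ and $\min_i\|\theta_j-x_i'\|\le W$.
3. Set $\tau_j=\max_i\theta_j\cdot x_i'-U_j$ for kept units, and $\tau_j=\infty$ for the others.

*Cell decoder.*

1. Choose a maximal subset $z_1,\dots,z_N$ of $\{x_i'\}$ with pairwise distances greater than $2b_n$.
2. Assign each $x$ to the first $z_l$ that is nearest to the set $\{\tilde x\in\mathcal S^{d-1}:h(\tilde x)=h(x)\}$.
3. Let $\hat\eta(x)$ be the mean label of the points of $D_n$ assigned to the same $z_l$. Predict $\mathbb I[\hat\eta(x)\ge1/2]$.

*Averaging decoder.*

1. Let $\hat\eta_j$ be the mean label of the points of $D_n$ in $C_j$.
2. Let $\hat\eta(x)$ be the mean of $\hat\eta_j$ over the units active at $x$. Predict $\mathbb I[\hat\eta(x)\ge1/2]$.

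Empty means are taken to be $0$.

---

Both decoders see the test point only through $h(x)$. The second is the local averaging readout used in earlier work on EaS.

### 4.1 Bounding the mean activity

Say that a unit vector $\theta$ is *anchored* at $x\in S$ if $\|\theta-x\|\le W$ and $\|P_{T_x}\theta\|\le r$. The first lemma holds for any positive $r\in[\sigma,1]$, with $W=w(r)/(4\Lambda)$.

**Lemma 4.1.** *A unit vector within distance $W$ of $S$ is anchored at each of its nearest points in $S$. If $\theta$ is anchored at $x$, then for every $\tilde x\in S$:*

*(i) $\theta\cdot(\tilde x-x)\le2r^2$;*

*(ii) $\theta\cdot(\tilde x-x)\ge-2r^2$ if $\|\tilde x-x\|\le r$;*

*(iii) $\theta\cdot(\tilde x-x)<-6r^2$ if $\|\tilde x-x\|>8r$.*

Let $E$ be the event that every point of $S$ is within $3b_n$ of some $x_i'$.

**Lemma 4.2.** *We have $\Pr(E^c)\le Cb_n^{d-1}$. On $E$, each $C_j\cap S$ lies in a ball of radius $8r$ centered in $S$. The expected number of kept units is at most $Ckr^{-d_0}$. If $c_*$ is small enough, the mean activity is at most $k$.*

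### 4.2 Bounding the resolution of the code

Let $\operatorname{rad}(x)=\sup\{\|\tilde x-x\|:\tilde x\in\mathcal S^{d-1},\ h(\tilde x)=h(x)\}$.

**Lemma 4.3.** *There is a constant $C_0$ such that the following holds when $m\ge2$ and $C_0\log m\le k\le m$. For every $x\in S$, conditionally on any $D_n'$ in $E$,*
$$\mathbb E\operatorname{rad}(x)\le Cr/k,\qquad\Pr\big(\|h(x)\|_1<ck\big)\le r/k.$$

### 4.3 Convergence rate of Algorithm G

**Theorem 4.4.** *Let $\alpha\in[0,1]$, $0\le\sigma\le b_n$, $m\ge2$ and $C_0\log m\le k\le m$. Algorithm G is an $(m,k)$ threshold rule. Uniformly over $\mathcal P(\alpha,\sigma)$, its excess risk is at most $C(b_n^\beta+(\epsilon/k)^\beta)$ with the cell decoder, and at most $C(b_n^\beta+\epsilon^\beta)$ with the averaging decoder. In particular, for $\Lambda\ge\Lambda_0$,*
$$\mathcal R(n,m,k)\asymp n^{-\frac\beta{2\beta+d_0}}+(\epsilon/k)^\beta .$$

**Corollary 4.5.** *Let $\Lambda\ge\Lambda_0$ and $\sigma=b_n^a$, where $1\le a\le\infty$ and $a=\infty$ means $\sigma=0$. Suppose that $k=n^{o(1)}$ and $k/\log n\to\infty$. The width that is necessary and sufficient for a threshold rule to have excess risk $O(b_n^\beta)$ over $\mathcal P(\alpha,\sigma)$ is*
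$$m=n^{\frac{d_0+d_1\max\{1-\alpha,\ 2-a\}}{2\beta+d_0}+o(1)}.$$
*The averaging decoder achieves the rate at such a width.*

*Remark 4.6.* This exponent is free of $d$ exactly when $\alpha=1$ and $a\ge2$. For a noiseless $C^{1,1/2}$ surface with $d=50$, the numerator is $25.5$ instead of $2$.

*Remark 4.7.* Data-dependent directions remove the whole loss, in the spirit of Dasgupta and Tosh [2020, Theorem 9]. Use the directions $z_1,\dots,z_N$ with response regions $B(z_l,5b_n)$, and assign each input to its first active unit. By (A1), the width is at most $\Lambda b_n^{-d_0}$ and the mean activity is $O(1)$. The analysis of the cell decoder in Appendix B.4 gives excess risk $O(b_n^\beta)$ for all $\alpha$ and all $\sigma\le b_n$.

## 5 Inability of empirical $k$-thresholding to adapt

Algorithm 2 of Sinha [2024] draws isotropic Gaussian directions and lets $\tau_j$ be the $\lceil nk/m\rceil$-th largest of the scores $\theta_j\cdot x_i'$. At a test point $x$, it selects up to $t$ active units whose directions are closest to $x$. It predicts $1$ if their label means $\hat\eta_j$ sum to at least $t/2$.

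This selection uses information about $x$ beyond $h(x)$, so Theorem 3.4 does not apply to it. We analyze the algorithm directly. Call $x$ *silent* if $h(x)=0$. On silent inputs the algorithm predicts $0$, whatever the value of $t$. Below, $1\le k\le m$ and $t\ge1$ are deterministic functions of $n$. Probabilities are over the directions, the samples and the test point.

**Theorem 5.1.** *Let $d\ge3$, $0<\alpha<1$ and $\kappa=1+(1-\alpha)(d-2)$. There is a fixed distribution on a closed $C^{1,\alpha}$ curve, with density bounded above and below, Lipschitz $\eta$ and $L^*<1/2$, such that the following holds whenever $\frac{\log n}n\le\frac km\to0$.*

*(i) If $k/m^{1-1/\kappa}\to0$, then $\Pr(x\text{ is silent})\to1$ and the error probability tends to $1/2$.*

*(ii) If $k/m^{1-1/\kappa}\to\infty$, then $\Pr(x\text{ is silent})\to0$.*

Under positive reach, logarithmic $k$ suffices. The next result shows that this guarantee also breaks under independent, isotropic noise in the normal directions.

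**Theorem 5.2.** *Let $1\le d_0\le d-2$ and $x=\Phi(u,z)$. Here $u\sim\lambda$, and $z$ is independent of $u$ and uniform in the ball of radius $\sigma=b_n^a$ in $\mathbb R^{d_1}$, with $0<a<2$. Let $\eta(x)=(1+x[1])/2$. Take $k=n^{o(1)}$ and $m=\lceil kb_n^{-d_0}\rceil$, the width in Corollary 4.3 of Sinha [2024]. Then $\Pr(x\text{ is silent})\to1$ and the error probability tends to $1/2$, while $L^*$ stays bounded away from $1/2$.*

For $1\le a<2$, an ordinary histogram with cells of width $b_n$ still has excess risk $O(b_n^\beta)$ on these distributions.

Sinha's universal consistency theorem for winner-take-all has no counterpart for empirical $k$-thresholding, however fast the width grows.

**Theorem 5.3.** *Let $d\ge2$. For every deterministic sequence $(k_n,m_n,t_n)$, there is a distribution with $L^*=0$ on which the empirical $k$-thresholding classifier is inconsistent. If $k_n/m_n\to0$, the distribution can be chosen so that $\Pr(x\text{ is silent})\to1$ and the error probability tends to $1/2$.*

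## 6 Conclusions, limitations and future work

We have determined, up to constants, what sparse threshold codes with data-independent directions can achieve on rough and noisy manifolds. For subpolynomial $k$, their width exponent is intrinsic only when the support is flat to second order at the scale of the bandwidth.

Our constants depend on $d$. The matching upper bound needs $k\ge C_0\log m$, $\sigma\le b_n$ and knowledge of the class parameters, and we make no claim about the running time of the cell decoder. The hard distribution in Theorem 3.4 depends on $m$ and $k$. That theorem does not cover winner-take-all codes or real-valued activations. It remains open whether a single fixed manifold forces the same rate against all thresholds and decoders.

## A Proofs from Section 3

### A.1 Graphs satisfy the flatness assumption

**Lemma A.1.** *Let $f:\mathcal S^{d_0}\to\mathbb R^{d_1}$ be 1-Lipschitz with $\|f\|\le1/2$. Suppose that for each $u$ there is a linear map $G_u:u^\perp\to\mathbb R^{d_1}$ such that*
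$$\|f(u')-f(u)-G_uP_{u^\perp}u'\|\le M\,\omega(\|u'-u\|)\quad\text{for all }u'\in\mathcal S^{d_0}.$$
*Then $\mu_f$ satisfies (A1) and (A2) with $\Lambda$ depending only on $d$ and $M$.*

*Proof.* Put $\phi(u)=\Phi(u,f(u))$ and $s=\|u'-u\|$. The first two derivatives of $\Phi$ are bounded on $\{\|u\|\le1,\|z\|\le1/2\}$. Also $\|pu-p'u'\|^2=(p-p')^2+pp's^2$ for scalars $p,p'$. Hence
$$s/2\le\|\phi(u')-\phi(u)\|\le Cs,$$
which gives (A1).

Fix $x=\phi(u)$. For $\zeta\in u^\perp$, let $\Psi\zeta=D\Phi(u,f(u))[\zeta,G_u\zeta]$. This vector is tangent to $\mathcal S^{d-1}$ at $x$. Its component in $u^\perp\times\{0\}$ is $\sqrt{1-\|f(u)\|^2}\,\zeta$, so $\|\Psi\zeta\|\ge\|\zeta\|/2$. Let $T_x$ be the range of $\Psi$.

For $\zeta=P_{u^\perp}u'$ we have $\|u'-u-\zeta\|=s^2/2\le\omega(s)$. Taylor's formula gives
$$\|\phi(u')-x-\Psi\zeta\|\le C(1+M)\,\omega(s).\tag{2}$$
Since $\omega(2s)\le4\omega(s)$, the first half of (A2) follows.

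For the second half, let $a=\Psi\zeta$ with $\|a\|\le1/2$. Apply (2) to $u'=\sqrt{1-\|\zeta\|^2}\,u+\zeta$, for which $s\le2\|\zeta\|\le4\|a\|$. If $1/2<\|a\|\le1$, use $\operatorname{dist}(x+a,S)\le\|a\|\le2\omega(\|a\|)$. ∎

### A.2 Proof of Lemma 3.3

*Construction.* Let $\{a_i\}$ be a maximal $\epsilon$-separated subset of $\mathcal S^{d_0}$. For a small $\gamma=\gamma(d)\le1/16$, choose $2d_1$ points $a_{i,l}\in\mathcal S^{d_0}$ within $\epsilon/4$ of each $a_i$, at mutual distances at least $8\gamma\epsilon$.

The balls $B(a_{i,l},2\gamma\epsilon)$ are disjoint, and each lies in the corresponding $B(a_i,3\epsilon/8)$. Their total $\lambda$-mass is at most $C\gamma^{d_0}$, which is at most $1/16$ for small $\gamma$. Let $\Omega$ be the complement of their union in $\mathcal S^{d_0}$.

Let $v_1,\dots,v_{2d_1}$ be the signed coordinate vectors of $\mathbb R^{d_1}$. Let $\psi$ be a smooth $[0,1]$-valued function equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. With $A=\omega(\epsilon)\le\epsilon$, define on $\mathbb R^{d_0+1}$
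$$f(u)=\gamma'A\sum_{i,l}\psi\!\left(\frac{\|u-a_{i,l}\|}{\gamma\epsilon}\right)v_l .$$
Choose $\gamma'=\gamma'(d)>0$ so that $\|f\|\le A/2$, $\|Df\|\le A/\epsilon$ and $\|D^2f\|\le A/\epsilon^2$. Property (ii) holds by construction.

*Proof of (i).* If $A=\sigma$, apply Lemma A.1 with $G_u=0$ and $M=1$. If $A=\epsilon^{1+\alpha}$, the values of $Df$ at two points a distance $s$ apart differ by at most $\min\{2\epsilon^\alpha,\epsilon^{\alpha-1}s\}\le2s^\alpha$. Lemma A.1 then applies with $G_u=Df(u)$ and $M=3$.

*Proof of (iii).* Write $\pi_\theta=\mu_f\{x:\theta\cdot x\ge\tau\}$. There is nothing to prove if $K$ is empty or $\theta'=0$. Otherwise $\tau\le\|\theta'\|$ and $K=B(u_0,s)\cap\mathcal S^{d_0}$, where $u_0=\theta'/\|\theta'\|$ and $0\le s\le2$. We have
$$\lambda(K\triangle R^{-1}K)\le C\delta s^{d_0-1}.\tag{3}$$
For $s\ge\delta$, this holds because the symmetric difference lies in a geodesic annulus of width $2\delta$ and radius $O(s)$. For $s<\delta$, its mass is at most $2\lambda(K)\le Cs^{d_0}$.

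**Case 1: $s\ge4\epsilon$.** The balls $B(a_i,\epsilon)$ with $a_i\in B(u_0,3s/4)$ cover $B(u_0,s/2)\cap\mathcal S^{d_0}$. There are therefore at least $c(s/\epsilon)^{d_0}$ such centers. Their shells $\{u\in\mathcal S^{d_0}:3\epsilon/8<\|u-a_i\|<\epsilon/2\}$ are disjoint, lie in $K\cap\Omega$, and each have mass at least $c\epsilon^{d_0}$. Hence $\pi_\theta\ge\lambda(K\cap\Omega)\ge cs^{d_0}$. The right side of (3) is then at most $C\delta\pi_\theta/\epsilon$.

**Case 2: $s<4\epsilon$.** The right side of (3) is at most $C(\delta/\epsilon)\epsilon^{d_0}$. It suffices to show that $\pi_\theta\ge c\epsilon^{d_0}$ whenever $\|v\|>3\sqrt{d_1}\,w(\epsilon)/\gamma'$.

Choose $a_i$ within $\epsilon$ of $u_0$, and $l$ with $v\cdot v_l\ge\|v\|/\sqrt{d_1}$. Every $u\in B(a_{i,l},\gamma\epsilon)\cap\mathcal S^{d_0}$ satisfies $\|u-u_0\|\le2\epsilon$ and $f(u)=\gamma'Av_l$. Since $A\le\epsilon$ and $Aw(\epsilon)=\epsilon^2$,
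$$\theta\cdot\Phi(u,f(u))\ge\|\theta'\|-2\epsilon^2-A^2+\frac{\gamma'A\|v\|}{\sqrt{d_1}}\ge\|\theta'\|\ge\tau .$$
These points have mass at least $c\epsilon^{d_0}$. ∎

### A.3 Proof of Theorem 3.4

*The term $b_n^\beta$.* This is the standard Assouad argument, and it applies to every classifier. Take the marginal $\mu_f$ with $f=0$, and at least $cb_n^{-d_0}$ points $p_i\in S$ at mutual distances at least $2b_n$. For a sign vector $\varsigma$, let
$$\eta_\varsigma(x)=\tfrac12+c'\sum_i\varsigma_i\,(b_n-\|x-p_i\|)_+^\beta .$$
For small $c'$ these distributions belong to the class. Flipping one sign changes the law of the data by Kullback–Leibler divergence at most $Cc'^2nb_n^{2\beta+d_0}=Cc'^2$. For small $c'$, the total variation distance is thus at most $1/2$.

On average over $\varsigma$, any classifier then disagrees with the Bayes classifier with probability at least $1/4$ at each point where $\eta_\varsigma\ne1/2$. Integrating against $|2\eta_\varsigma-1|$ gives excess risk at least $cb_n^\beta$.

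*The term $(\epsilon/k)^\beta$.* If $\epsilon<\sigma$, this term is at most $b_n^\beta$ and we are done. Otherwise take $f$ from Lemma 3.3. Let $N=\lceil C_1k/\epsilon\rceil$ for a large constant $C_1$. Let $R$ be the rotation by $\delta=\pi/N$ in the first two coordinates. With polar coordinates $(\varrho,\varphi)$ in that plane, put
$$\chi=\varrho\sin(N\varphi),\qquad\eta=\tfrac12+\tfrac12\min\{L,1\}\,N^{-\beta}\chi .$$
The function $\chi$ is $N$-Lipschitz and bounded by $1$, so $\eta$ satisfies the Hölder condition. Moreover $\chi(Ru)=-\chi(u)$. The law of $\chi$ under $\lambda$ does not depend on $N$ and has no atom at $0$. Hence $\lambda(|\chi|\ge c_1)\ge1/2$ for some constant $c_1>0$.

Apply a uniformly random rotation of $\mathbb R^d$ to the distribution $(\mu_f,\eta)$. The class is rotation invariant, so it suffices to bound the average excess risk. In the rotated coordinates, each $\theta_j=(\theta_j',v_j)$ has law $\nu$, because the directions are independent of the rotation. Since $d_1\le d-2$, the vector $v_j$ has a bounded density. Thus $\Pr(\|v_j\|\le Cw(\epsilon))\le Cw(\epsilon)^{d_1}$.

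Let $K_j=\{u\in\mathcal S^{d_0}:\theta_j'\cdot u\ge\tau_j\}$. Lemma 3.3(iii) holds for every threshold, however it was chosen. With the activity constraint and $mV(\epsilon)=k$, it gives
$$\mathbb E\sum_j\lambda(K_j\triangle R^{-1}K_j)\le C\frac\delta\epsilon\big(k+mV(\epsilon)\big)\le\frac{2\pi C}{C_1}\le\frac18$$
for large $C_1$.

Let $Z$ be the set of $u$ such that $u\in\Omega$, $Ru\in\Omega$, $|\chi(u)|\ge c_1$, and $u$ lies in none of the sets $K_j\triangle R^{-1}K_j$. Then
$$\mathbb E\lambda(Z)\ge\tfrac12-\tfrac2{16}-\tfrac18=\tfrac14 .$$
For $u\in Z$, the inputs $(u,0)$ and $(Ru,0)$ have the same code and opposite Bayes labels. Any decoder disagrees with the Bayes classifier at one of them. As $R$ preserves $\lambda$, the disagreements with $|\chi|\ge c_1$ have mass at least $\lambda(Z)/2$. The expected excess risk is therefore at least $\min\{L,1\}\,c_1N^{-\beta}/8\ge c(\epsilon/k)^\beta$. ∎

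## B Proofs from Section 4

Write $w=w(r)$. Since $\omega(s)$ is nondecreasing and $\omega(s)/s^2$ is nonincreasing,
$$\Lambda W\omega(s)\le\tfrac14\max\{r^2,s^2\}\quad\text{for all }s\ge0.\tag{4}$$
We also use the following *packing bound*, which is immediate from (A1). For positive $s\in[\sigma,1]$, a subset of $S$ with pairwise distances greater than $2s$ has at most $\Lambda s^{-d_0}$ points.

### B.1 Proof of Lemma 4.1

Let $x$ be a nearest point to $\theta$, at distance $\Delta\le W$, and put $a=P_{T_x}\theta=P_{T_x}(\theta-x)$. We may assume $\Delta>0$. By the second half of (A2),
$$\Delta\le\|\theta-x-a\|+\Lambda\omega(\|a\|)\le\Delta-\frac{\|a\|^2}{2\Delta}+\Lambda\omega(\|a\|).$$
With (4), this gives $\|a\|^2\le\frac12\max\{r^2,\|a\|^2\}$. Hence $\|a\|\le r$.

Now let $\theta$ be anchored at $x$, and put $s=\|\tilde x-x\|$. We have $x\cdot(\tilde x-x)=-s^2/2$. Split $(\theta-x)\cdot(\tilde x-x)$ along $T_x$ and $T_x^\perp$, and use the first half of (A2) and (4):
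$$\Big|\theta\cdot(\tilde x-x)+\frac{s^2}2\Big|\le rs+W\Lambda\omega(s)\le rs+\tfrac14\max\{r^2,s^2\}.$$
For $s\le r$, this places $\theta\cdot(\tilde x-x)$ in $[-2r^2,r^2]$. For $s\ge r$, it gives $\theta\cdot(\tilde x-x)\le rs-s^2/4$. The last expression is always at most $r^2$, and is below $-8r^2$ when $s>8r$. ∎

### B.2 Proof of Lemma 4.2

Take a maximal subset of $S$ with pairwise distances greater than $2b_n$. If the ball of radius $b_n$ around each of its points contains some $x_i'$, then $E$ holds. Since $nb_n^{d_0}=b_n^{-2\beta}$,
$$\Pr(E^c)\le\Lambda b_n^{-d_0}\exp(-b_n^{-2\beta}/\Lambda)\le Cb_n^{d-1}\le CV(r).$$

Note that $3b_n\le\min\{r,W/2\}$. On $E$, parts (i) and (ii) of Lemma 4.1 give
$$\big|\max_i\theta\cdot x_i'-\theta\cdot x\big|\le2r^2\quad\text{whenever }\theta\text{ is anchored at }x.\tag{5}$$
A kept unit is anchored at a nearest point $x\in S$, so $\tau_j\ge\theta_j\cdot x-6r^2$ on $E$. Part (iii) then gives $C_j\cap S\subset B(x,8r)$.

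By the packing bound, the $W$-neighborhood of $S$ is covered by at most $\Lambda w^{-d_0}$ balls of radius $3w$. Its $\nu$-mass is thus at most $Cw^{d_1}$. The expected number of kept units is at most $Cm'w^{d_1}\le Ckr^{-d_0}$. The mean activity is at most
$$m'\big(Cw^{d_1}\Lambda(8r)^{d_0}+\Pr(E^c)\big)\le Cm'V(r)\le Cc_*k .$$
Here $C$ does not depend on $c_*$, so we may take $c_*\le1/C$. ∎

### B.3 Proof of Lemma 4.3

Choose an orthonormal basis $e_1,\dots,e_{d-1}$ of $x^\perp$ whose first $d_0$ vectors span $T_x$. Let $c_2=1/(32\Lambda\sqrt d)$. For $\varsigma\in\{\pm1\}^{d-1}$, let $\Gamma_\varsigma$ be the set of vectors $\theta=\sqrt{1-\|\xi\|^2}\,x+\xi$, where $\xi=\sum_i\xi_ie_i$ and
$$\varsigma_i\xi_i\in[c_2r,2c_2r]\ \ (i\le d_0),\qquad\varsigma_i\xi_i\in[c_2w,2c_2w]\ \ (i>d_0).$$
Projection onto $x^\perp$ is 1-Lipschitz, so $\nu(\Gamma_\varsigma)\ge cV(r)$. Each $\theta\in\Gamma_\varsigma$ satisfies $\|\theta-x\|\le2\|\xi\|\le W/2$ and $\|P_{T_x}\theta\|\le r$. It is therefore anchored at $x$, and on $E$ it is within $W$ of some $x_i'$.

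Let $\tilde x\in\mathcal S^{d-1}$ and $s=\|\tilde x-x\|$. Choose $\varsigma$ so that $\varsigma_i\,e_i\cdot\tilde x\le0$ for all $i$. Since $s\le\|P_{x^\perp}\tilde x\|+s^2/2$ and $w\ge r$, every $\theta\in\Gamma_\varsigma$ satisfies
$$\theta\cdot(\tilde x-x)\le-c_2r\|P_{x^\perp}\tilde x\|-s^2/4\le-c_2rs.\tag{6}$$

Fix $0<\delta\le r$. Call a unit $j\le m'$ a *witness* for $\varsigma$ if $\theta_j\in\Gamma_\varsigma$ and $0\le\theta_j\cdot x-\tau_j<c_2r\delta$. If every $\varsigma$ has a witness, then (6) shows that $\operatorname{rad}(x)\le\delta$.

Given $\theta_j\in\Gamma_\varsigma$, inequality (5) shows that $\theta_j\cdot x-\tau_j$ has density $1/(8r^2)$ on $[0,2r^2]$. The units $j\le m'$ are therefore witnesses for $\varsigma$ independently, each with probability at least $cV(r)\delta/r$. For large $C_0$ we have $m'V(r)\ge c_*k/2$. Hence
$$\Pr(\operatorname{rad}(x)>\delta)\le2^{d-1}e^{-ck\delta/r}\qquad(0<\delta\le r).$$
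Integrating, and using $\operatorname{rad}(x)\le2$, gives $\mathbb E\operatorname{rad}(x)\le Cr/k+2^de^{-ck}$.

Witnesses are active at $x$. Taking $\delta=r$, the Chernoff bound gives $\Pr(\|h(x)\|_1<ck)\le e^{-ck}$ for a small enough $c$. Finally, (1) implies $r\ge\epsilon\ge k/m$. For large $C_0$ we thus have $e^{-ck}\le1/m\le r/k$, which proves both claims. ∎

### B.4 Proofs of Theorem 4.4 and Corollary 4.5

The excess risk of a plug-in rule is at most $2\mathbb E|\hat\eta(x)-\eta(x)|$ [Devroye et al., 1996, Theorem 2.2].

For a fixed set $A$ with $\mu(A)>0$, let $\eta(A)=\mathbb E(y\mid x\in A)$. Let $n_A$ be the number of points of $D_n$ in $A$, and $\hat\eta_A$ their mean label. Conditioning on $n_A$ gives
$$\mathbb E(\hat\eta_A-\eta(A))^2\le\mathbb E\frac{\mathbb I[n_A>0]}{4n_A}+\Pr(n_A=0)\le\frac{1/2+1/e}{n\mu(A)}\le\frac1{n\mu(A)}.\tag{7}$$
We used the binomial bound $\mathbb E\big(\mathbb I[n_A>0]/n_A\big)\le2/((n+1)\mu(A))$ [Györfi et al., 2002, Lemma 4.1].

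The event $E^c$ contributes at most $Cb_n^\beta$ to either risk, so we work on $E$.

*Cell decoder.* The assignment $x\mapsto z(x)\in\{z_1,\dots,z_N\}$ defines a partition that is independent of $D_n$. By the packing bound, $N\le\Lambda b_n^{-d_0}$. Let $\bar\eta(x)$ be the mean of $\eta$ over the part containing $x$. By (7),
$$\mathbb E|\hat\eta-\bar\eta|\le\sqrt{\Lambda b_n^{-d_0}/n}=\sqrt\Lambda\,b_n^\beta .$$
Each $x\in S$ is within $5b_n$ of some $z_l$. So $z(x)$ is within $5b_n$ of the code cell of $x$, and $\|x-z(x)\|\le5b_n+\operatorname{rad}(x)$. Since $\eta(z(x))$ is constant on each part, Jensen's inequality and Lemma 4.3 give
$$\mathbb E|\bar\eta-\eta|\le2\,\mathbb E|\eta(x)-\eta(z(x))|\le2L(5b_n+Cr/k)^\beta .$$
The bound follows from $r/k\le\epsilon/k+Cb_n$.

*Averaging decoder.* The event $\|h(x)\|_1<ck$ has probability at most $r/k\le Cr^\beta$. Outside this event, let $\bar\eta(x)$ be the mean of $\eta(C_j)$ over the active units. Lemma 4.2 gives $|\bar\eta(x)-\eta(x)|\le L(16r)^\beta$. Conditionally on the code, Jensen's inequality and (7) give
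$$\mathbb E\big[(\hat\eta-\bar\eta)^2\,\mathbb I[\|h(x)\|_1\ge ck]\big]\le\frac1{ck}\sum_{j:\,\mu(C_j)>0}\frac{\mu(C_j)}{n\mu(C_j)}\le\frac{\#\{\text{kept units}\}}{ckn}.$$
By Lemma 4.2, the expectation of the right side is at most $C/(nr^{d_0})\le Cb_n^{2\beta}$. The excess risk is therefore $O(r^\beta)=O(b_n^\beta+\epsilon^\beta)$. Together with Lemma 4.2 and Theorem 3.4, this proves Theorem 4.4.

*Corollary 4.5.* We have $V(b_n)=b_n^{d_0+d_1\max\{1-\alpha,2-a\}}$. The choice $m=\lceil k/V(b_n)\rceil$ gives $\epsilon\le b_n$, and $k\ge C_0\log m$ for large $n$. So this width is sufficient for either decoder. Conversely, by Theorem 3.4, risk $O(b_n^\beta)$ forces $\epsilon\le Ckb_n$. Then $k/m=V(\epsilon)\le(Ck)^{2d}V(b_n)$, and $m\ge n^{-o(1)}/V(b_n)$. ∎

## C Proofs from Section 5

Define $\operatorname{rank}_\theta(x)=\mu\{\tilde x:\theta\cdot\tilde x>\theta\cdot x\}$. It depends on $\theta$ only through its direction. In computing probabilities we may therefore take $\theta$ uniform on the unit sphere or in the unit ball.

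We use a result of Chaudhuri and Dasgupta [2010, Lemma 16], in the form stated by Dasgupta and Tosh [2020, Lemma 10]. There is an absolute constant $c_0$ such that, with probability at least $1-\delta$, every ball of mass at least $\frac2n\big(l+c_0(d\log n+\log\frac1\delta)\big)$ contains at least $l$ of $n$ i.i.d. points.

Take $l=\lceil nk/m\rceil$, $\delta=1/n$, and
$$q=q_n=\frac{2k}m+\frac{C\log n}n$$
with $C$ large. On the sphere, halfspaces are balls. So with probability at least $1-1/n$, whenever $\operatorname{rank}_{\theta_j}(x)\ge q$, at least $l$ sample points score strictly higher than $x$, and unit $j$ is inactive at $x$. For every measurable set $G$, it follows that
$$\Pr(h(x)\ne0)\le\frac1n+\mu(G^c)+m\Pr_{x,\theta}\big(x\in G,\ \operatorname{rank}_\theta(x)<q\big).\tag{8}$$

### C.1 Proof of Theorem 5.1

Here $d_0=1$ and $d_1=d-2$, and constants may depend on $\alpha$. Choose an even integer $Q\ge6$ so large that
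$$\sum_{j\ge1}Q^{-j\alpha}\le\tfrac12,\qquad\sum_{j\ge1}\big(4Q^{-j(1+\alpha)}+\pi^2Q^{-j(1-\alpha)}\big)\le\tfrac12 .$$
Index the coordinate vectors $e_\ell$ of $\mathbb R^{d_1}$ modulo $d_1$. Define the Weierstrass-type curve
$$f(\varphi)=\sum_{\ell\ge1}Q^{-\ell(1+\alpha)}\cos(Q^\ell\varphi)\,e_\ell,\qquad x(\varphi)=\Phi\big((\cos\varphi,\sin\varphi),f(\varphi)\big),$$
and let $\varphi$ be uniform on $[0,2\pi)$. We have $\|f\|,\|f'\|\le1/2$ and
$$\|f'(\varphi+s)-f'(\varphi)\|\le\sum_\ell Q^{-\ell\alpha}\min\{2,Q^\ell|s|\}\le C|s|^\alpha .$$
The curve is thus embedded and $C^{1,\alpha}$, with speed bounded above and below. It satisfies (A1) and (A2) with $\sigma=0$, by Lemma A.1.

Let $\eta(x)=(1+x[1])/2$. Then $L^*<1/2$. Since $f$ has period $\pi$, we also have $\Pr(y=1)=1/2$. The claim about the error probability therefore follows from the claim about silence.

*Proof of (i).* Fix an integer $J$. Let $\ell_0$ be the largest integer with $Q^{-\ell_0}\ge4q$; it tends to infinity. Let $G$ be the set of $\varphi$ for which each residue class modulo $d_1$ contains two levels in $(\ell_0-Jd_1,\ell_0]$, one with $\cos(Q^\ell\varphi)\ge1/2$ and one with $\cos(Q^\ell\varphi)\le-1/2$.

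These two inequalities hold when the $(\ell+1)$-th base-$Q$ digit of $\varphi/2\pi$ is $0$ and $Q/2$, respectively. The digits are independent and uniform, so $\mu(G^c)\le2d_1(1-1/Q)^J$.

Fix $\varphi\in G$ and $\theta=(\theta',v)$ with $\|\theta\|\le1$ and $\operatorname{rank}_\theta(x(\varphi))<q$. Put
$$\theta_{\rm rad}=\theta'\cdot(\cos\varphi,\sin\varphi),\qquad\theta_{\rm tan}=\theta'\cdot(-\sin\varphi,\cos\varphi),$$
$$p=\sqrt{1-\|f(\varphi)\|^2},\qquad\tilde v=v-\theta_{\rm rad}f(\varphi)/p .$$
Since $f$ is Lipschitz, Taylor's formula for $\Phi$ gives
$$\theta\cdot\big(x(\varphi+s)-x(\varphi)\big)=p\,\theta_{\rm tan}s+\tilde v\cdot\big(f(\varphi+s)-f(\varphi)\big)+O(s^2).\tag{9}$$

We first bound $\tilde v$. Add (9) at $s$ and at $-s$. The sum is
$$-2\sum_{\ell'\ge1}Q^{-\ell'(1+\alpha)}(\tilde v\cdot e_{\ell'})\cos(Q^{\ell'}\varphi)\big(1-\cos(Q^{\ell'}s)\big)+O(s^2).\tag{10}$$
Because $\varphi\in G$, some $\ell\in(\ell_0-Jd_1,\ell_0]$ satisfies $(\tilde v\cdot e_\ell)\cos(Q^\ell\varphi)\le-\|\tilde v\|_\infty/2$. Put $H=\|\tilde v\|_\infty Q^{-\ell(1+\alpha)}$, and let $Q^\ell s\in[\pi/2,\pi]$.

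The term $\ell'=\ell$ in (10) is at least $H$. The term $\ell'=\ell+j$ has absolute value at most $4Q^{-j(1+\alpha)}H$. The term $\ell'=\ell-j$ has absolute value at most $\pi^2Q^{-j(1-\alpha)}H$. By the choice of $Q$, the expression (10) is at least $H/2-CQ^{-2\ell}$.

If this bound were positive, then for every such $s$ one of the points $x(\varphi\pm s)$ would score higher than $x(\varphi)$. The rank would be at least $Q^{-\ell}/4\ge q$, a contradiction. Hence
$$\|\tilde v\|_\infty\le CQ^{-\ell(1-\alpha)}\le C_Jq^{1-\alpha}.\tag{11}$$

We next bound the tangential component. For $|s|\le4\pi q$, (11) and the Hölder continuity of $f'$ show that (9) equals $(p\,\theta_{\rm tan}+\tilde v\cdot f'(\varphi))s+O_J(q^2)$. Each of the two intervals $\pm[2\pi q,4\pi q]$ has mass $q$, so (9) cannot be positive throughout either of them. Therefore
$$|p\,\theta_{\rm tan}+\tilde v\cdot f'(\varphi)|\le C_Jq.\tag{12}$$

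Given $\theta_{\rm rad}\in[-1,1]$, (11) confines $v$ to a cube of side $C_Jq^{1-\alpha}$. Given both, (12) confines $\theta_{\rm tan}$ to an interval of length $C_Jq$. For $\theta$ uniform in the unit ball, Fubini's theorem gives $\Pr_\theta(\operatorname{rank}_\theta(x(\varphi))<q)\le C_Jq^\kappa$. Since $q\le Ck/m$, (8) yields
$$\Pr(h(x)\ne0)\le\frac1n+2d_1(1-1/Q)^J+C_J\Big(\frac k{m^{1-1/\kappa}}\Big)^\kappa .$$
Let $n\to\infty$ and then $J\to\infty$.

*Proof of (ii).* Fix $x\in S$, put $r=k/(16\Lambda m)$, and take one of the sets $\Gamma_\varsigma$ of Appendix B.3 at this scale. It has $\nu$-mass at least $cr^\kappa$ and consists of directions anchored at $x$. By Lemma 4.1(iii), in each of these directions only points of $B(x,8r)$ can score higher than $x$.

This ball has mass at most $k/(2m)$. By Chebyshev's inequality, it contains fewer than $nk/m$ of the $x_i'$, except with probability $O(m/(nk))=o(1)$. In that case every unit with direction in $\Gamma_\varsigma$ is active at $x$. The probability that there is no such unit is at most $\exp(-cm(k/m)^\kappa)$, which tends to $0$. ∎

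### C.2 Proof of Theorem 5.2

Fix $0<\gamma<1$ and let $G=\{\|z\|\le(1-\gamma)\sigma\}$, so that $\mu(G^c)\le d_1\gamma$. Take $x=\Phi(u,z)\in G$, a unit vector $\theta=(\theta',v)$, and $0<s\le1$.

Consider the pairs $(u',z')$ with
$$\|u'-u\|\le s,\qquad\theta'\cdot P_{u^\perp}u'\ge0,\qquad v\cdot z'\ge(1-\gamma/2)\sigma\|v\|.$$
They have probability at least $c_\gamma s^{d_0}$, and each satisfies
$$\theta\cdot\big(\Phi(u',z')-\Phi(u,z)\big)\ge\gamma\sigma\|v\|/2-s^2/2-2\sigma^2 .$$
Choose $s=(q/c_\gamma)^{1/d_0}$. Since $q\le Cb_n^{d_0}$, we have $s\le C_\gamma b_n$. For large $n$, the condition $\operatorname{rank}_\theta(x)<q$ therefore forces
$$\|v\|\le C_\gamma(b_n^2/\sigma+\sigma)=C_\gamma(b_n^{2-a}+b_n^a).$$

For each $\theta$, the score $\theta\cdot x$ has no atoms, so $\mu\{\operatorname{rank}_\theta<q\}\le q$. As $v$ has a bounded density and $mq\le Ck$, (8) gives
$$\Pr(h(x)\ne0)\le\frac1n+d_1\gamma+C_\gamma k\,(b_n^{2-a}+b_n^a)^{d_1}.$$
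Let $n\to\infty$ and then $\gamma\to0$. By symmetry $\Pr(y=1)=1/2$, so the error probability tends to $1/2$. Meanwhile $L^*\to\frac12-\frac12\mathbb E|u[1]|<\frac12$. ∎

### C.3 Proof of Theorem 5.3

Both examples lie on the circle $x(\varphi)=(\cos\varphi,\sin\varphi,0,\dots,0)$.

**Case 1: $k_n/m_n\ge p_0>0$ along a subsequence.** Let $\varphi$ be uniform, and let $y=1$ exactly on an arc of mass $p_0/8$. Halfspaces have finite VC dimension. So with probability tending to one, both samples estimate the mass of every halfspace, including the one that cuts out this arc, to within $p_0/8$.

Along the subsequence, each $C_j$ contains a fraction at least $p_0$ of $D_n'$, and hence at least $3p_0/4$ of $D_n$. At most a fraction $p_0/4$ of $D_n$ has label $1$. Every $\hat\eta_j$ is therefore at most $1/3$, and the classifier predicts $0$ everywhere. Its error tends to $p_0/8$ along the subsequence.

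**Case 2: $k_n/m_n\to0$.** Then $q_n\to0$, and $\ell_n=\lfloor\frac12\log_2(1/q_n)\rfloor\to\infty$. Each integer $\ell$ equals $\ell_n$ for only finitely many $n$. We can therefore choose positive numbers $r_\ell$ with
$$r_1\le\tfrac14,\qquad r_{\ell+1}\le r_\ell/4,\qquad m_nr_{\ell_n}\le1/\ell_n\ \text{ whenever }\ell_n\ge1 .$$
Let $\xi_1,\xi_2,\dots$ be independent fair bits. Put $\varphi=\sum_\ell\xi_\ell r_\ell$ and $y=\xi_1$. The angle determines the bits, so $L^*=0$. Angles are ordered as their bit sequences are ordered lexicographically.

Write $\ell=\ell_n$ and $q=q_n$. The angles that share the first $\ell-1$ bits of $\varphi$ form a cluster of mass $2^{1-\ell}$ and diameter at most $2r_\ell$. The fraction $Z$ of this cluster lying to the left of $\varphi$ is uniform on $[0,1]$. Let
$$G=\{2^{1-\ell}\min(Z,1-Z)\ge q\},\qquad\text{so that}\qquad\mu(G^c)\le2^\ell q\le\sqrt q .$$

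On the circle, the score is a positive multiple of $\cos(\varphi-\vartheta)$, where $\vartheta$ is uniform. It is strictly monotone on the cluster unless $\vartheta$ or $\vartheta+\pi$ is within $2r_\ell$ of $\varphi$. That event has probability at most $2r_\ell$. When the score is strictly monotone on the cluster and $\varphi\in G$, the rank is at least $q$. By (8),
$$\Pr(h(x)\ne0)\le\frac1n+\sqrt{q_n}+\frac2{\ell_n}\to0 .$$
Since $\Pr(y=1)=1/2$, the error probability tends to $1/2$. ∎
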